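# A Short Proof of the Fast-Rate Exponential Inequality for Conditional Information Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exponential inequality from which Hellström & Durisi (2020) obtain fast-rate average, PAC-Bayesian, and single-draw loss bounds. By Bernoulli's inequality, the exponentiated weighted loss gap is dominated pointwise by a product whose mean is one by symmetry. No moment-generating function or second moment needs to be evaluated. The same argument covers interpolating algorithms, which originally required a separate proof. It applies to all constants allowed by the original theorem, and in fact to all constants for which the inequality holds in general.

## I. Introduction

The test loss of a learning algorithm can be controlled by the information that its output carries about the training data. This principle underlies both PAC-Bayesian bounds [1], [2] and mutual-information bounds [3], [4]. Steinke and Zakynthinou [5] obtained average bounds of this kind in terms of a conditional mutual information. These include *fast-rate* bounds, in which the ratio of the information to the sample size appears without a square root. Hellström and Durisi [6] then established an exponential inequality that also yields fast-rate tail bounds. Our goal is to simplify its proof.

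We work in the *random-subset setting* of [5]. Let $\tilde{\boldsymbol Z}=(\tilde Z_1,\dots,\tilde Z_{2n})$ have independent entries with law $P_Z$, and let $\boldsymbol S$ be uniform on $\{0,1\}^n$ and independent of $\tilde{\boldsymbol Z}$. A randomized algorithm sees only the samples $\tilde Z_{i+S_in}$, $i=1,\dots,n$, and returns a hypothesis $W$. For a loss function $\ell$ with values in $[0,1]$, the test and training losses on the $i$th pair of samples are

$$
A_i=\ell(W,\tilde Z_{i+(1-S_i)n}),\qquad B_i=\ell(W,\tilde Z_{i+S_in}).
$$

We write $L_{\rm te}=\frac1n\sum_iA_i$ and $L_{\rm tr}=\frac1n\sum_iB_i$, and denote the population loss by $L_{P_Z}(w)=\mathbb E_{P_Z}[\ell(w,Z)]$. Given a conditional prior $Q_{W|\tilde{\boldsymbol Z}}$, set

$$
P=P_{W|\tilde{\boldsymbol Z}\boldsymbol S}P_{\tilde{\boldsymbol Z}}P_{\boldsymbol S},\qquad
Q=Q_{W|\tilde{\boldsymbol Z}}P_{\tilde{\boldsymbol Z}}P_{\boldsymbol S}.
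$$

In [6], these two distributions are taken to have the same support. We assume only that $dP/dQ$ exists.

The main theorem of [6] states that

$$
\mathbb E_P\!\left[\exp\!\left(\lambda n(L_{\rm te}-\gamma L_{\rm tr})-\log\frac{dP}{dQ}\right)\right]\le1 \tag{1}
$$

whenever $\lambda,\gamma>0$ satisfy

$$
\lambda(1-\gamma)+(e^\lambda-1-\lambda)(1+\gamma^2)\le0. \tag{2}
$$

Its proof, modeled on [5], estimates the moment-generating function of $A_i-\gamma B_i$. The exponential is replaced by a Bennett-type quadratic majorant, the first two moments are computed, and the resulting polynomial in the two losses is expanded and bounded. For algorithms with zero training loss, a second inequality [6, Thm. 2] is proved by a different argument, which involves a case distinction and the limit $\gamma\to\infty$. Condition (2) and the division into two regimes are retained in the later work [7].

The closest precedent for our argument is due to Wang and Mao [8]. Inspired by coin betting [9], they use the mean-one factor $1+\theta(A_i-B_i)$ to derive average bounds. They estimate its logarithm by a quadratic in general, and by $\log(1+x)\ge x\log2$ when the training loss is zero. We take from them both this factor and the latter estimate.

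*Contributions.* We observe that the factor $1+\theta(A_i-B_i)$, with $\theta=e^\lambda-1$, directly dominates $e^{\lambda(A_i-\gamma B_i)}$ provided that

$$
e^\lambda+e^{-\lambda\gamma}\le2. \tag{3}
$$

This one-line inequality replaces the moment calculation in [6] and makes the limiting argument unnecessary. Condition (3) is implied by (2), and we show that it cannot be relaxed.

We do not claim condition (3) as new. For the $0$–$1$ loss, the log-cosh estimate that Catoni uses for a shadow sample of equal size [2, Ch. 3] leads to $\lambda=t-\log\cosh t$ and $\lambda\gamma=t+\log\cosh t$, which is the boundary of (3). A condition of the same form, with $2\lambda$ in place of $\lambda$, arises for the single-loss average bounds of [10]. Bounding an exponential by its chord is also classical [11].

## II. Fast-Rate Bounds from a Pointwise Inequality

The following theorem contains [6, Thm. 1]. Its proof uses Bernoulli's inequality, $(1+x)^t\le1+tx$ for $x>-1$ and $t\in[0,1]$, which says that the convex function $t\mapsto(1+x)^t$ lies below its chord.

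**Theorem 1.** *Inequality (1) holds for every conditional prior and all $\lambda,\gamma>0$ that satisfy (3). In particular, it holds under (2).*

*Proof.* Let $\theta=e^\lambda-1$, so that (3) reads $e^{-\lambda\gamma}\le1-\theta$ and hence $0<\theta<1$. For $a,b\in[0,1]$, Bernoulli's inequality gives

$$
e^{\lambda(a-\gamma b)}\le(1+\theta)^a(1-\theta)^b\le(1+\theta a)(1-\theta b)\le1+\theta(a-b). \tag{4}
$$

Multiplying over the $n$ pairs, we get

$$
e^{\lambda n(L_{\rm te}-\gamma L_{\rm tr})}\le M_\theta:=\prod_{i=1}^n\bigl(1+\theta(A_i-B_i)\bigr).
$$

Under $Q$ and given $(W,\tilde{\boldsymbol Z})$, the $S_i$ are independent fair bits. The difference $A_i-B_i$ is then a function of $S_i$ that changes sign when $S_i$ is flipped. The factors of $M_\theta$ are therefore conditionally independent with mean one, and the left-hand side of (1) is at most

$$
\mathbb E_P\!\left[\frac{M_\theta}{dP/dQ}\right]=\mathbb E_Q\bigl[M_\theta\,\mathbf 1\{dP/dQ>0\}\bigr]\le\mathbb E_Q[M_\theta]=1. \tag{5}
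$$

Finally, (2) implies (3). Indeed, let $c=e^\lambda-1-\lambda\ge\lambda^2/2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$
e^\lambda+e^{-\lambda\gamma}\le(1+\lambda+c)+(1-\lambda\gamma+c\gamma^2)\le2,
$$

where the last inequality is (2). ∎

The final paragraph of the proof concerns only the constants, and serves to translate the hypothesis of [6]. The losses are handled by (4) alone, which turns the weighted gap $a-\gamma b$ into the antisymmetric gap $a-b$.

There is also an operational reading. As a function of $\boldsymbol S$, the quantity $2^{-n}M_\theta$ is a probability mass function. It describes a decoder that guesses which sample of each pair was used for training, favoring the one with the smaller loss. Inequality (5) then says that a likelihood ratio has mean at most one.

The loss bounds of [6, Cor. 1] now follow, by the same standard steps as in that paper, on the whole region (3). We abbreviate the relative entropy $D(P_{W|\tilde{\boldsymbol Z}\boldsymbol S}\,\|\,Q_{W|\tilde{\boldsymbol Z}})$ by $K$, which is a function of $(\tilde{\boldsymbol Z},\boldsymbol S)$.

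**Corollary 1.** *If $\lambda,\gamma>0$ satisfy (3), then*

$$
\mathbb E_P[L_{P_Z}(W)]\le\gamma\,\mathbb E_P[L_{\rm tr}]+\frac{\mathbb E_P[K]}{\lambda n}. \tag{6}
$$

*For $\delta\in(0,1)$, each of the following holds with $P$-probability at least $1-\delta$:*

$$
\mathbb E_P[L_{\rm te}\mid\tilde{\boldsymbol Z},\boldsymbol S]\le\gamma\,\mathbb E_P[L_{\rm tr}\mid\tilde{\boldsymbol Z},\boldsymbol S]+\frac{K+\log\frac1\delta}{\lambda n}, \tag{7}
$$

$$
L_{\rm te}\le\gamma L_{\rm tr}+\frac{\log\frac{dP}{dQ}+\log\frac1\delta}{\lambda n}. \tag{8}
$$

*Proof.* Let $U$ be the exponent in (1), and let

$$
V=\mathbb E_P[U\mid\tilde{\boldsymbol Z},\boldsymbol S]=\lambda n\,\mathbb E_P[L_{\rm te}-\gamma L_{\rm tr}\mid\tilde{\boldsymbol Z},\boldsymbol S]-K.
$$

By Jensen's inequality and Theorem 1,

$$
e^{\mathbb E_P[U]}\le\mathbb E_P[e^V]\le\mathbb E_P[e^U]\le1.
$$

The test samples have law $P_Z$ and are independent of $W$, so $\mathbb E_P[L_{\rm te}]=\mathbb E_P[L_{P_Z}(W)]$. Thus, $\mathbb E_P[U]\le0$ is (6). By Markov's inequality, each of $V$ and $U$ exceeds $\log(1/\delta)$ with probability at most $\delta$, which gives (7) and (8). ∎

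Since (4) holds pair by pair, it also gives a samplewise bound. The bound depends only on the loss differences $D_i=\ell(W,\tilde Z_{i+n})-\ell(W,\tilde Z_i)$ studied in [8], [10].

**Corollary 2.** *If $\lambda,\gamma>0$ satisfy (3), then*

$$
\mathbb E_P[L_{P_Z}(W)]\le\gamma\,\mathbb E_P[L_{\rm tr}]+\sum_{i=1}^n\frac{I(D_i;S_i)}{\lambda n}. \tag{9}
$$

*Proof.* We have $A_i-B_i=(-1)^{S_i}D_i$. Given $D_i$, the map $s\mapsto\frac12(1+\theta(-1)^sD_i)$ is a probability mass function on $\{0,1\}$. By (4), and because cross-entropy is at least entropy,

$$
\lambda\,\mathbb E_P[A_i-\gamma B_i]\le\mathbb E_P\bigl[\log(1+\theta(-1)^{S_i}D_i)\bigr]\le\log2-H(S_i\mid D_i)=I(D_i;S_i).
$$

Averaging over $i$ gives (9). ∎

The second inequality in this display is the one used in [8]. By data processing, $I(D_i;S_i)\le I(W,\tilde{\boldsymbol Z};S_i)=I(W;S_i\mid\tilde{\boldsymbol Z})$, so (9) implies the samplewise bound [6, Cor. 2].

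Interpolating algorithms correspond to the endpoint $\theta=1$ of the same argument.

**Theorem 2.** *If $L_{\rm tr}=0$ almost surely under $P$, then, for every conditional prior,*

$$
\mathbb E_P\!\left[\exp\!\left(n\log 2\cdot L_{\rm te}-\log\frac{dP}{dQ}\right)\right]\le1. \tag{10}
$$

*Proof.* Almost surely under $P$, every $B_i$ is zero, so $2^{A_i}\le1+A_i-B_i$ and $2^{nL_{\rm te}}\le M_1$. Since $M_1\ge0$ everywhere, (5) remains valid for $\theta=1$. ∎

The choice $Q_{W|\tilde{\boldsymbol Z}}=P_{W|\tilde{\boldsymbol Z}}$ gives [6, Thm. 2]. For this prior, $dP/dQ$ always exists, because $P_{W|\tilde{\boldsymbol Z}\boldsymbol S}\le2^nP_{W|\tilde{\boldsymbol Z}}$. For interpolating algorithms, the proofs of both corollaries carry over with $\theta=1$ and $\lambda=\log2$, and the training-loss terms vanish.

## III. Comparison of Constants

Nothing is lost in the constants by passing through (4), as the following converse shows. Its proof is in Appendix A.

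**Proposition 1.** *Let $n\ge1$, and suppose that $\lambda,\gamma>0$ violate (3). Then (1) fails for some finite learning problem in which $P$ and $Q$ have the same support.*

As noted in [6], condition (2) forces $\lambda<0.37$, whereas the interpolating bound has $\lambda=\log2\approx0.69$. Condition (3) closes this gap. Every $\lambda\in(0,\log2)$ is admissible, and the smallest corresponding weight is

$$
\gamma=-\frac{\log(2-e^\lambda)}{\lambda}.
$$

Table I shows the effect on constants used in earlier work. For $\gamma=2$, the largest admissible value of $e^\lambda$ is the golden ratio.

**Table I.** Admissible pairs $(\gamma,1/\lambda)$. Smaller values give tighter bounds, and the new values are rounded up.

| Source | Pair used there | Pair allowed by (3) |
|---|---|---|
| Average bound in [5] | $(2,\ 3)$ | $(2,\ 2.08)$ |
| Experiments in [6], keeping $\gamma$ | $(1.795,\ 2.98)$ | $(1.795,\ 2.33)$ |
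| Experiments in [6], keeping $\lambda$ | $(1.795,\ 2.98)$ | $(1.52,\ 2.98)$ |

## IV. Conclusion

The fast-rate exponential inequality of [6] follows from the pointwise bound $e^{\lambda(a-\gamma b)}\le1+(e^\lambda-1)(a-b)$ and the fact that exchanging a training sample with its test partner reverses the sign of $a-b$. This argument dispenses with moment estimates, treats interpolation as an endpoint, and gives the exact range of admissible constants.

## Appendix A: Proof of Proposition 1

Let $\kappa=(e^\lambda+e^{-\lambda\gamma})/2>1$, and take $P_Z$ uniform on $\{1,\dots,m\}$. The hypotheses are the subsets $w$ of $\{1,\dots,m\}$, and $\ell(w,z)=\mathbf 1\{z\in w\}$. The algorithm returns a uniformly random subset. For some $\varepsilon\in(0,1)$, the prior returns $w^*=\{\tilde Z_1,\dots,\tilde Z_n\}$ with probability $1-\varepsilon$, and a uniformly random subset otherwise.

Both $P$ and $Q$ have full support, so the left-hand side of (1) equals $\mathbb E_Q[e^{\lambda n(L_{\rm te}-\gamma L_{\rm tr})}]$. The $2n$ samples are distinct with probability at least $1-\binom{2n}{2}/m$. When they are distinct and $W=w^*$, the pair $(A_i,B_i)$ equals $(0,1)$ if $S_i=0$ and $(1,0)$ if $S_i=1$. The average of the exponential over $\boldsymbol S$ is then $\kappa^n$. Hence,

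$$
\mathbb E_Q\bigl[e^{\lambda n(L_{\rm te}-\gamma L_{\rm tr})}\bigr]\ge(1-\varepsilon)\left(1-\frac1m\binom{2n}{2}\right)\kappa^n,
$$

which exceeds $1$ when $\varepsilon$ is small enough and $m$ is large enough. ∎
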